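\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\done}{\par\rightline{$\blacksquare$}}

\begin{document}
\title{\textbf{On The Capacity Of Markov Multiple-Access Channels With Periodic Feedback:\\ Finite Memory And Uncomputability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of multiple-access channels with periodic state feedback is studied. The state is an irreducible, aperiodic, finite Markov chain that is unaffected by the inputs and known to the receiver. Each transmitter receives its own noiseless reports on a periodic schedule. Two cases are treated: i) finite alphabets, and ii) Gaussian fading.

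In the first case, inputs adapted to the last $L$ periods approach the capacity exponentially fast in $L$, provided that some state and some finite record of the pooled reports together leave every following state possible. This covers all chains with positive transition probabilities and answers a question of Como and Y\"uksel. Without the proviso, the capacity can be uncomputable. For every period $T$, the sum capacities of two-user channels with rational parameters are exactly the nonnegative lower semicomputable numbers. This holds even if each transmitter is told its own component of the state exactly and states $2T$ steps apart are independent.

In the second case, with independent messages, power control based on the last $L$ periods is within $O(L^{-1/2})$ of the capacity, with no proviso, and the capacity is computable for rational parameters. If two transmitters share one message, no algorithm approximates the capacity of all such Gaussian channels to within $0.1$ bit.
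\end{abstract}

\section{Introduction}
The capacity of a time-varying channel depends on what each terminal knows about the channel state. For one transmitter, causal channel state information (CSI) is treated in \cite{shannon}, fading with CSI at both ends in \cite{GV}, partial CSI in \cite{CS,YT}, and delayed CSI in \cite{visw}. Ansari Sadrabadi, Maddah-Ali and Khandani \cite{source} consider a Markov state that is known to the receiver and is reported to the transmitter once in every $T$ symbols. They show that only the latest report matters. The capacity is attained by multiplexing codebooks or, for Gaussian noise, by scaling a single codebook.

Less is known for several transmitters. Das and Narayan \cite{DN} express the capacity region of the multiple-access channel (MAC) with receiver CSI as a limit over encoders that use longer and longer windows of side information. Finite formulas are available for memoryless states \cite{jafar,CY,sen}, and for Markov states reported with different delays \cite{BSP}, where one transmitter knows everything that the other knows. When the state has memory and the reports are not nested, each transmitter must also predict the action of the other. Its posterior on the state is then not a sufficient statistic. Como and Y\"uksel \cite[Sec.~V]{CY} describe this obstacle for chains with positive transition probabilities, and ask whether finite memory suffices when the chain mixes fast.

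In this paper, we answer that question for the multiple-access form of the model in \cite{source}. The answer depends on the zeros of the transition law. For positive transition probabilities, and under a much weaker condition that we call an open record, the loss due to finite memory decays exponentially (Theorem~\ref{thm:main}). Fast mixing alone gives no such guarantee. There are two-user channels whose state is completely forgotten after two feedback periods, and whose sum capacity is any prescribed nonnegative number that can be computed from below, for instance Chaitin's constant \cite{chaitin} (Theorem~\ref{thm:unc}). Hence no formula that can be evaluated to a guaranteed accuracy covers this class.

This is in contrast with indecomposable point-to-point channels without feedback, whose capacity has convergent computable bounds \cite{gallager}. Elkouss and P\'erez-Garc\'ia \cite{EPG} prove that the capacity of general finite-state channels cannot be approximated; see also \cite{agarwal,boche}. In their construction the input steers a probabilistic automaton with long-term memory, and they ask how computability relates to the time scale of that memory. We also use an automaton, and a data channel like theirs, but our state cannot be steered and is finitely dependent. The lower semicomputable numbers also arise as capacities of Gaussian relay networks \cite{network}. That model differs from ours, which has a single-letter solution when the state is memoryless.

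On fading channels, feedback is mainly used for power adaptation \cite{GV,TH,source}. We show that this keeps the Gaussian MAC with independent messages computable for every irreducible aperiodic finite chain and every periodic schedule (Theorem~\ref{thm:gauss}). If two transmitters share a message, they must also agree on a phase, and uncomputability returns (Theorem~\ref{thm:common}).

Section~\ref{sec:discrete} gives the model and the finite-memory bound. Section~\ref{sec:unc} constructs the channels with uncomputable capacity, and Section~\ref{sec:gauss} treats Gaussian fading. The effects of the feedback period, lost reports and encoder memory are examined in Section~\ref{sec:eval}, and Section~\ref{sec:con} concludes.

We write $a_m^n$ for $(a_m,\ldots,a_n)$ and $R(S)$ for $\sum_{k\in S}R_k$. Logarithms are binary unless stated otherwise. A real number is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. A quantity is \emph{computable} if an algorithm approximates it to any requested accuracy.

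\section{Markov Multiple-Access Channel With Feedback State}\label{sec:discrete}
There are $K$ transmitters with finite input alphabets, and one receiver with finite output alphabet $\mathcal Y$. The state $(U_n)_{n\in\Z}$ is a stationary, irreducible and aperiodic Markov chain on a finite set $\mathcal U$, with transition matrix $P$ and stationary law $\pi$. It is independent of the messages. Given the messages, the state sequence and the earlier outputs, $Y_n$ has law $\Gamma(\cdot|X_{1,n},\ldots,X_{K,n},U_n)$.

The \emph{phase} of time $n$ is the $t\in\{1,\ldots,T\}$ with $n\equiv t \pmod T$. At time $n$, transmitter $k$ receives the report
\begin{equation}
V_{k,n}=f_{k,t}(U_n),
\end{equation}
where the maps $f_{k,t}$ are fixed. A constant map means that nothing is reported. Thus reports may be partial, and different users may be served at different phases. We write $O_n=(V_{1,n},\ldots,V_{K,n})$ for the pooled reports. The model of \cite{source} is the case $K=1$, with $f_{1,1}$ the identity and the other maps constant.

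\subsubsection*{Encoding and Decoding}
The messages $W_1,\ldots,W_K$ are independent, and $W_k$ is uniform on $\lceil2^{NR_k}\rceil$ values. The input $X_{k,n}$ is a function of $W_k$ and $V_{k,1},\ldots,V_{k,n}$. The decoder observes $(Y_1^N,U_1^N)$. The capacity region is the closure of the set of rates achievable with vanishing average error probability. By time sharing it is convex, and so it is determined by
\[
C(\mu)=\max\Big\{\sum_k\mu_kR_k:\ R\text{ in the capacity region}\Big\},\qquad \mu\in[0,1]^K .
\]

For independent inputs with laws $q=(q_1,\ldots,q_K)$ and a fixed state $u$, let $\iota_S(u;q)=I(X_S;Y|X_{S^c})$. Order the weights as $\mu_{(1)}\geq\cdots\geq\mu_{(K)}\geq\mu_{(K+1)}=0$. Let $S_j$ consist of the first $j$ users in this order, and put $m_j=\mu_{(j)}-\mu_{(j+1)}$. Define
\begin{equation}\label{reward}
r_\mu(u;q)=\sum_{j=1}^K m_j\,\iota_{S_j}(u;q)\ \in[0,\log|\mathcal Y|].
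\end{equation}
A \emph{policy of memory $L$} chooses, for each user $k$ and phase $t$, an input law $q_{k,t}$ as a function of the window $(V_{k,1-LT},\ldots,V_{k,t})$. Put
\begin{equation}\label{CL}
c_{L,t}(\mu)=\max\ \E\big[r_\mu(U_t;q_{1,t},\ldots,q_{K,t})\big],\qquad
C_L(\mu)=\frac1T\sum_{t=1}^Tc_{L,t}(\mu),
\end{equation}
where the maximum is over such policies. These numbers are nondecreasing in $L$. For rational $P$, $\Gamma$ and $\mu$ they are computable, uniformly in $L$, since each $c_{L,t}$ is the maximum of an explicit continuous function on a product of simplices.

We say that there is an \emph{open record} if there exist times $m<n$, a state $u_*$ and a sequence $o$ such that
\begin{equation}\label{open}
\psi(u)\triangleq\Pr(U_m=u_*,\ O_m^{n-1}=o,\ U_n=u)>0\qquad\text{for all }u\in\mathcal U .
\end{equation}
For example, one strictly positive row of $P$ is enough, with $n=m+1$. Given an open record, let $\lambda=\min_u\psi(u)/\pi(u)$. Let $D>n-m$ be a multiple of $T$ such that $P^{D-(n-m)}(u,u_*)\geq\pi(u_*)/2$ for all $u$.

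\begin{thm}\label{thm:main}
For every channel of this section, $C(\mu)=\lim_{L\to\infty}C_L(\mu)$. If there is an open record, then for all $L$ and all $\mu\in[0,1]^K$,
\begin{equation}\label{expo}
0\leq C(\mu)-C_L(\mu)\leq(1-\lambda/2)^{\lfloor LT/D\rfloor}\log|\mathcal Y| .
\end{equation}
In particular, $C(\mu)$ is computable on the class of channels with rational parameters and an open record, for rational $\mu$.
\end{thm}

The limit formula is the periodic form of a result in \cite{DN}, and we include its short proof. The new part is (\ref{expo}).

\subsection{Achievability}
Fix a policy of memory $L$. For each user $k$, message, time $n>LT$ and possible value of the window at time $n$, draw an independent symbol from the law that the policy assigns to that window. The encoder sends the symbol that belongs to the window it has observed. It sends a fixed symbol during the first $L$ periods.

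Given $U_1^N$, this is a random code with independent symbols on a memoryless MAC. Let $i_S$ be the information density between the inputs of the users in $S$ and the output, conditioned on the other inputs and the states. Threshold decoding \cite{han} has average error probability at most
\[
\sum_{S\neq\emptyset}\Big[\Pr\big(i_S\leq N(R(S)+\epsilon)\big)+2^{-N\epsilon}\Big].
\]
Given the states, $i_S$ is a sum of independent terms with bounded variances. Chebyshev's inequality and the ergodic theorem, applied to successive periods, show that $i_S/N$ tends in probability to
\[
I_S=\frac1T\sum_{t=1}^T\E[\iota_S(U_t;q_{1,t},\ldots,q_{K,t})].
\]
Hence the capacity region contains every $R\geq0$ with $R(S)\leq I_S$ for all $S$. This set is a polymatroid, because $I_S$ is an average of polymatroid rank functions. The maximum of $\sum_k\mu_kR_k$ over it is therefore $\sum_jm_jI_{S_j}$ \cite{TH}. This gives $C(\mu)\geq C_L(\mu)$.

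\subsection{Converse}
Consider codes with vanishing error probability. Given $U_1^N$, the inputs $X_{k,n}$ of different users are independent, and the law $q_{k,n}$ of $X_{k,n}$ depends only on $V_{k,1},\ldots,V_{k,n}$. By Fano's inequality,
\begin{align}
NR(S)-o(N)&\leq I(W_S;Y_1^N|W_{S^c},U_1^N)\notag\\
&\leq\sum_{n=1}^N\big[H(Y_n|X_{S^c,n},U_1^N)-H(Y_n|X_{1,n},\ldots,X_{K,n},U_n)\big]\notag\\
&=\sum_{n=1}^N\E[\iota_S(U_n;q_{1,n},\ldots,q_{K,n})].\label{fano}
\end{align}
Multiply the inequality for $S_j$ by $m_j$ and add. By stationarity, the term of a time with phase $t$ is at most $\sup_Lc_{L,t}(\mu)$. Thus $C(\mu)\leq\lim_LC_L(\mu)$.

For (\ref{expo}) we use the splitting technique for Markov chains \cite{nummelin}. The point is to condition on the \emph{earliest} regeneration in the window. This leaves the law of the later states unchanged, so the transmitters need not know when it occurs.

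Fix a phase $t$ and a policy of any finite memory. Put $\sigma_j=m+jD$ and $\tau_j=n+jD$, and consider the integers $j$ with $1-LT\leq\tau_j\leq0$. There are at least $\lfloor LT/D\rfloor$ of them. Let $\Xi_j$ be independent variables, uniform on $[0,1]$, and define
\[
E_j=\Big\{U_{\sigma_j}=u_*,\quad O_{\sigma_j}^{\tau_j-1}=o,\quad \Xi_j\leq\lambda\pi(U_{\tau_j})/\psi(U_{\tau_j})\Big\}.
\]
Let $\mathcal F_j$ be generated by the states up to time $\sigma_j$ and by the $\Xi_{j'}$ with $j'<j$. It contains the earlier events $E_{j'}$. Since $T$ divides $D$,
\begin{equation}\label{regen}
\Pr(E_j,\ U_{\tau_j}=u\,|\,\mathcal F_j)=\mathbf 1\{U_{\sigma_j}=u_*\}\,\frac{\lambda\,\pi(u)}{\pi(u_*)} .
\end{equation}

Condition on $\mathcal F_j$ and on the event that $E_j$ is the first of these events to occur. By (\ref{regen}) and the Markov property, $U_{\tau_j}^t$ then has its stationary law. Moreover, all reports before $\tau_j$ are fixed. Substituting them into the policy gives a policy that uses only the reports from $\tau_j$ on, and hence has memory $L$. The conditional mean of $r_\mu$ is therefore at most $c_{L,t}(\mu)$.

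By (\ref{regen}) and the choice of $D$, each $E_j$ has probability at least $\lambda/2$ given that the earlier ones failed. So all of them fail with probability at most $(1-\lambda/2)^{\lfloor LT/D\rfloor}$. On that event we use $r_\mu\leq\log|\mathcal Y|$. Taking the supremum over policies and averaging over $t$ proves (\ref{expo}). An open record and a suitable $D$ can be found by enumeration, which gives computability.
\done

\section{Markov Channels Without An Open Record}\label{sec:unc}
Let $K=2$ and write $C_\Sigma=C(1,1)$. Let $\mathcal M_T$ be the class of channels with rational $P$ and $\Gamma$ that have the following two properties.
\begin{itemize}
\item The state is a pair $U_n=(U_n^{(1)},U_n^{(2)})$. Transmitter $k$ is told $U_n^{(k)}$ exactly at phase $1$, and nothing at the other phases.
\item All rows of $P^{2T}$ are equal. That is, states $2T$ steps apart are independent.
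\end{itemize}

\begin{thm}\label{thm:unc}
Fix any period $T\geq1$.
\begin{enumerate}
\item[(a)] The sum capacities of the channels in $\mathcal M_T$ are exactly the nonnegative lower semicomputable real numbers.
\item[(b)] Fix a rational $0<\epsilon<1/(T+1)$. Among the channels in $\mathcal M_T$ with binary output, no algorithm distinguishes those with $C_\Sigma\leq\epsilon$ from those with $C_\Sigma\geq(1-\epsilon)/T$.
\end{enumerate}
\end{thm}

In the channel that we construct, data get through when two guesses, one from each transmitter, add up to a hidden key. Each report contains a noisy additive share of the key. The changes of the key are reported to both transmitters, so a good pair of shares stays useful forever, however rarely it appears. On the other hand, poor pairs cannot be combined into a better one without communication. The capacity is thus set by the best pair that can ever occur.

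We need two lemmas. The first controls the quality of the shares. It uses Freivalds' test for the equality of two counts \cite{freivalds}, which Condon and Lipton \cite{CL} applied to the runs of counter machines. We arrange in addition an exact value and exact mixing.

\begin{lem}\label{lem:aut}
Let $\delta\in(0,1/2)$ be rational. Let $\mathcal D$ be a computably enumerable set of finite binary fractions in $[0,1)$ that contains $0$, and put $\theta=\delta+(1-2\delta)\sup\mathcal D$. From $\delta$ and a program for $\mathcal D$, one can construct a finite alphabet with positive rational letter probabilities, a finite set $\mathcal Z$ with an element $\acc$, and rational stochastic matrices $M_a$ on $\mathcal Z$, such that the following hold. For a word $w$, $M_w$ denotes the product of the matrices of its letters.
\begin{enumerate}
\item[(i)] All rows of $\sum_a\Pr(a)M_a$ are equal to one vector $\nu$.
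\item[(ii)] $(\nu M_w)(\acc)\leq\theta$ for every word $w$.
\item[(iii)] For every $\epsilon>0$ there is a word $w$ with $M_w(z,\acc)\geq\theta-\epsilon$ for all $z$.
\end{enumerate}
\end{lem}

\emph{Proof:}
\emph{Step 1: a counter machine.} Consider a finite directed graph with an initial and a final vertex. Each edge carries one instruction: increment a counter, decrement a counter, test a counter for zero, or print a binary digit. The finitely many counters are integers and start at $0$. A \emph{run} is a walk from the initial to the final vertex. It is \emph{valid} if every tested counter is zero when it is tested.

Counter machines simulate Turing machines \cite{minsky}. Hence we can construct a graph whose valid runs print exactly the elements of $\mathcal D$. The usual definition forbids decrementing a zero counter, and we enforce this with zero tests. After each decrement of a counter $c$ in the original machine, insert a loop that moves units from $c$ to a spare counter, a test of $c$, a loop that moves them back, and a test of the spare counter. These tests can be passed exactly when $c\geq0$, and then $c$ is restored. By appending loops that empty the counters, we may assume that every run ends by testing all counters.

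\emph{Step 2: an automaton.} The letters are the edges of the graph and a separator $\#$. The separators divide a word into rounds. The automaton has a start state and two absorbing states $\acc$ and $\rej$. During a round it checks that the letters form a run, and it performs two independent experiments. Each needs only finitely many states.

The first experiment produces a bit that equals $1$ with probability $y'=\delta+(1-2\delta)y$, where $y$ is the fraction printed in the round. With probability $\delta$ each, the bit is set to $0$ or to $1$ in advance. Otherwise a fair coin is tossed at every printed digit. The bit is the digit at the first head, or $0$ if there is no head.

The second experiment is one of two tests, chosen by a fair coin. Put $\eta=\delta^2/2$. The zero tests of a counter cut the run into segments. Let $i$ and $j$ denote the numbers of increments and decrements of that counter in a segment. Test 1 is passed if a coin of bias $\eta$ shows a head at every increment and every decrement. In Test 2, a fair coin at the start of each segment selects either its increments or its decrements. This test is passed if a coin of bias $\eta^2$ shows a head at every selected instruction. The probabilities of passing are
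\[
\sigma_1=\prod\eta^{i+j},\qquad \sigma_2=\prod\frac{\eta^{2i}+\eta^{2j}}2,
\]
where the products are over all counters and segments. Each factor of $\sigma_2/\sigma_1$ equals $(\eta^{i-j}+\eta^{j-i})/2\geq1$. So $\sigma_2=\sigma_1$ for a valid run, and $\sigma_2\geq\sigma_1/(2\eta)$ for an invalid one.

Suppose that $\#$ is read after a run. The automaton moves to $\acc$ if Test 1 was chosen and passed and the bit is $1$. It moves to $\rej$ if Test 2 was chosen and passed and the bit is $0$. At the end of any other round it returns to the start state. Given that a round ends in a decision, the decision is $\acc$ with probability
\[
\frac{\sigma_1y'}{\sigma_1y'+\sigma_2(1-y')} .
\]
This equals $y'\leq\theta$ for a valid run, and is at most $2\eta/\delta=\delta\leq\theta$ for an invalid one. Hence no word leads from the start state to $\acc$ with probability above $\theta$. Repeating one valid run makes that probability tend to its $y'$, and the supremum of these values is $\theta$.

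\emph{Step 3: mixing.} Add a reset letter that sends every state to the start state. This gives (iii). Assign equal probabilities, with total $\delta/|\mathcal Z|$, to the letters defined so far. Put
\[
\nu(z)=(1-\delta)\mathbf 1\{z=\rej\}+\delta/|\mathcal Z| .
\]
Add one more letter $*$ with the remaining probability, and define $M_*$ by (i):
\[
M_*(z,z')=\frac{\nu(z')-\sum_{a\neq*}\Pr(a)M_a(z,z')}{1-\delta/|\mathcal Z|}.
\]
The subtracted sum is at most $\delta/|\mathcal Z|$. So $M_*$ is stochastic and $M_*(z,\rej)\geq1-\delta$.

For (ii), consider the last letter of $w$ that is a reset or $*$. If it is a reset, Step 2 applies. If it is $*$, or if there is no such letter, the final state is $\rej$ with probability at least $1-\delta\geq1-\theta$.
\done

We now define an auxiliary chain. Fix an automaton as in Lemma~\ref{lem:aut}, a prime $p$, and an integer $m$ with $p^{-m/2}\leq\delta$. Identify $\mathcal Z$ with a cyclic group. At step $i$, draw the following, using fresh randomness each time:
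\begin{itemize}
\item a letter $a_i$, and then $z_i$ with law $M_{a_i}(z_{i-1},\cdot)$;
\item uniform variables $s_i,\alpha_i,\alpha_i'\in\Z_p$, \ $\xi_i,\zeta_i\in\Z_p^m$ and $\kappa_i\in\mathcal Z$;
\item an error $e_i$, which is $0$ if $z_i=\acc$ and is uniform on $\Z_p$ otherwise.
\end{itemize}
The key is $s_i$. Put
\begin{gather}
\phi_i=s_i-s_{i-1},\qquad \beta_i=s_i+e_i-\alpha_i,\qquad \beta_i'=s_i+\xi_i\cdot\zeta_i-\alpha_i',\label{shares}\\
A_i=(a_i,\phi_i,\kappa_i,\xi_i,\alpha_i,\alpha_i'),\qquad
B_i=(a_i,\phi_i,\kappa_i+z_i,\zeta_i,\beta_i,\beta_i').\notag
\end{gather}
The pair $\Theta_i=(A_i,B_i)$ determines $(z_i,s_i)$, and $\Theta_{i+1}$ is generated from $(z_i,s_i)$. So $(\Theta_i)$ is a Markov chain with rational transition probabilities. By (i), $(z_{i+1},s_{i+1})$ is independent of $\Theta_i$, and hence so is $\Theta_{i+2}$. We take the stationary version, in which $z_i$ has law $\nu$.

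The second lemma says that shares cannot be combined. It is a variant of the tensorization of maximal correlation \cite{wits}, and it uses the standard bound for the inner product \cite{CG}. Let $\omega$ be a primitive $p$th root of unity, and write $\|f\|=(\E|f|^2)^{1/2}$.

\begin{lem}\label{lem:corr}
For every $i\geq1$, every nonzero $l\in\Z_p$, and all complex functions $f=f(A_1^i)$ and $g=g(B_1^i)$,
\[
\big|\E[fg\,\omega^{-ls_i}]\big|\leq\theta\,\|f\|\,\|g\| .
\]
\end{lem}

\emph{Proof:} By the Cauchy--Schwarz inequality, it suffices to prove this conditionally on $(a_1^i,\phi_1^i)$. Under this conditioning, $s=s_i$ is still uniform and independent of the other drawn variables, and each $s_j-s$ is a constant. Collect the $\alpha_j,\alpha_j'$ into a vector $\alpha\in\Z_p^{2i}$. In the same way collect the $\beta_j,\beta_j'$ into $\beta$, and the $e_j,\ \xi_j\cdot\zeta_j$ into $e$. By (\ref{shares}),
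\[
\alpha+\beta=s(1,\ldots,1)+c+e
\]
for a constant vector $c$. Each of the triples $(\kappa,\xi,\alpha)$ and $(\kappa+z,\zeta,\beta)$ is uniformly distributed. Expand
\[
f=\sum_{\gamma\in\Z_p^{2i}}f_\gamma(\kappa,\xi)\,\omega^{\gamma\cdot\alpha},\qquad
g=\sum_{\gamma\in\Z_p^{2i}}g_\gamma(\kappa+z,\zeta)\,\omega^{\gamma\cdot\beta}.
\]
Averaging over $\alpha$ removes the products with unequal indices. Averaging over $s$ then removes every $\gamma$ whose entries do not add up to $l$, and in particular $\gamma=0$. Therefore
\begin{equation}\label{fourier}
\big|\E[fg\,\omega^{-ls}]\big|\leq\sum_{\gamma\neq0}\big|\E[f_\gamma g_\gamma\,\omega^{\gamma\cdot e}]\big| .
\end{equation}

Suppose that a nonzero entry of $\gamma$ multiplies some $e_j$. Condition on $z_1^i$. The laws of $f_\gamma$ and of $g_\gamma$ do not change, so the conditional mean is at most $\|f_\gamma\|\|g_\gamma\|$ in modulus. It is zero unless $z_j=\acc$, since otherwise $e_j$ is uniform and independent of the rest. The later letters are independent of $(a_1^j,z_j)$, so (ii) bounds the probability of $z_j=\acc$ by $\theta$. The term is thus at most $\theta\|f_\gamma\|\|g_\gamma\|$.

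Otherwise a nonzero entry $\gamma'$ multiplies some $\xi_j\cdot\zeta_j$. Condition on all drawn variables except $\xi_j$ and $\zeta_j$. The matrix with entries $p^{-m/2}\omega^{\gamma'\xi_j\cdot\zeta_j}$ is unitary. So the conditional mean is at most $p^{-m/2}$ times the product of the conditional norms. By Cauchy--Schwarz, the term is at most $p^{-m/2}\|f_\gamma\|\|g_\gamma\|\leq\theta\|f_\gamma\|\|g_\gamma\|$.

The lemma follows from (\ref{fourier}), Cauchy--Schwarz and Parseval's identity.
\done

To define the channel, interleave $T$ independent copies of the auxiliary chain. From now on, $\Theta_n=(A_n,B_n)$ denotes the interleaved sequence and $s_n$ its key, so that $\Theta_n$ is generated from $\Theta_{n-T}$. Put
\begin{equation}\label{state}
U_n^{(1)}=A_{n-T+1}^n,\qquad U_n^{(2)}=B_{n-T+1}^n .
\end{equation}
Then $(U_n)$ is a time-homogeneous Markov chain, and $U_{n+2T}$ is independent of $U_n$. We keep only the states of positive probability. Then $P^{2T}$ is positive, so the chain is irreducible and aperiodic.

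Fix an integer $b\geq1$. The inputs are $X_1=(G_1,X')\in\Z_p\times\{0,1\}^b$ and $X_2=G_2\in\Z_p$. The output is $X'$ if $G_1+G_2=s_n$, and is uniform on $\{0,1\}^b$ otherwise. This channel belongs to $\mathcal M_T$. We show that
\begin{equation}\label{exact}
C_\Sigma=b\left[\frac1p+\Big(1-\frac1p\Big)\frac{\theta}{T}\right].
\end{equation}
In a state with key $s$, the sum-rate term (\ref{reward}) satisfies
\begin{equation}\label{linear}
r_{(1,1)}=H(Y)-b\Pr(G_1+G_2\neq s)\leq b\Pr(G_1+G_2=s).
\end{equation}
Equality holds if $G_1$ and $G_2$ are deterministic and $X'$ is uniform.

\subsection{Achievability}
Let $X'$ be uniform. At the phases $t\geq2$, constant guesses are correct with probability $1/p$. At phase $1$, use the copy of the auxiliary chain that moves at that phase, and let $i$ be its current step. Fix $\epsilon>0$ and a word $w$ as in (iii). Both transmitters see the same letters, and they look for the first occurrence of $w$ in their window. If it ends at step $j$, they choose
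\begin{equation}\label{guess}
G_1=\alpha_j+\phi_{j+1}+\cdots+\phi_i,\qquad G_2=\beta_j .
\end{equation}
Then $G_1+G_2=s_i+e_j$. By (iii), $e_j=0$ with conditional probability at least $1/p+(1-1/p)(\theta-\epsilon)$. The probability that $w$ occurs in the window tends to $1$ as $L\to\infty$. By Theorem~\ref{thm:main}, $C_\Sigma$ is at least the right side of (\ref{exact}).

\subsection{Converse}
By Theorem~\ref{thm:main} and (\ref{linear}), it suffices to bound the probability of a correct guess under any policy of finite memory. This probability is linear in the policy of each user, so we may take the guesses to be deterministic.

At a phase $t\geq2$, the key is independent of all reports, and the probability is $1/p$. At phase $1$, condition on the other $T-1$ copies of the auxiliary chain. The guesses are then functions of the form allowed in Lemma~\ref{lem:corr}. Hence
\[
\Pr(G_1+G_2=s)=\frac1p\sum_{l\in\Z_p}\E\big[\omega^{lG_1}\omega^{lG_2}\omega^{-ls}\big]\leq\frac1p+\Big(1-\frac1p\Big)\theta .
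\]
This proves (\ref{exact}).

We can now prove (a). Every $C_\Sigma=\sup_LC_L(1,1)$ is lower semicomputable, and a channel with constant output gives $0$. Let $c>0$ be lower semicomputable. Choose an integer $b>Tc$ and a prime $p>b/c$. The solution $\theta$ of (\ref{exact}) with $C_\Sigma=c$ is lower semicomputable and lies in $(0,1)$. Choose a rational $0<\delta<\min(\theta,1-\theta)$. Let $\mathcal D$ be the set of finite binary fractions in $[0,(\theta-\delta)/(1-2\delta))$. This set is computably enumerable, and Lemma~\ref{lem:aut} provides the required automaton.

For (b), take $b=1$, $\delta=\epsilon/2$ and $p>2/\epsilon$. Given a Turing machine, enumerate $0$ and then run the machine. If it halts, enumerate all finite binary fractions in $[0,1)$. The resulting $\theta$ is $1-\delta$ if the machine halts and $\delta$ otherwise. By (\ref{exact}), $C_\Sigma\geq(1-\epsilon)/T$ in the first case and $C_\Sigma\leq\epsilon$ in the second. The channel is constructed effectively, so distinguishing these cases would solve the halting problem.
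\done

\section{Gaussian Channel}\label{sec:gauss}
We keep the state process, reports and independent messages of Section~\ref{sec:discrete}. The received signal is now
\begin{equation}\label{awgn}
Y_n=\sum_{k=1}^Kh_k(U_n)X_{k,n}+Z_n,
\end{equation}
where $Z_n$ is white circularly symmetric complex Gaussian noise of unit variance. The power constraints are $\frac1N\sum_n\E|X_{k,n}|^2\leq\mathcal P_k$. Put $g_k=|h_k|^2$, and replace (\ref{reward}) by
\[
r_\mu(u;\rho)=\sum_{j=1}^Km_j\log\Big(1+\sum_{k\in S_j}g_k(u)\rho_k\Big).
\]
A policy of memory $L$ now chooses a power $\rho_{k,t}\geq0$ as a function of $(V_{k,1-LT},\ldots,V_{k,t})$. Let $C_L(\mu)$ be the maximum of
\begin{equation}\label{J}
J(\rho)=\frac1T\sum_{t=1}^T\E[r_\mu(U_t;\rho_{1,t},\ldots,\rho_{K,t})]
\quad\text{subject to}\quad\frac1T\sum_{t=1}^T\E[\rho_{k,t}]\leq\mathcal P_k\ \text{ for all }k .
\end{equation}

\begin{thm}\label{thm:gauss}
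For the channel (\ref{awgn}) with independent messages, with or without an open record, there is a constant $c$ such that
\[
0\leq C(\mu)-C_L(\mu)\leq c/\sqrt L\qquad\text{for all }L\geq1\text{ and }\mu\in[0,1]^K .
\]
If $P$, the $g_k$ and the $\mathcal P_k$ are rational, such a $c$ can be computed from the description of the channel. Hence $C(\mu)$ is computable for rational $\mu$.
\end{thm}

The proof needs a bound on what one transmitter can learn from its own old reports. Fix a user. Let $\Pi_L$ be the conditional law of $U_1$ given that user's reports at the times $1-LT,\ldots,0$, and let $\Pi_\infty$ be the limit of this martingale. The argument below is in the spirit of Chen and Kiefer's approximation of the distance between hidden Markov models \cite{CK}.

\begin{lem}\label{lem:forget}
There is a constant $c_1$, computable when $P$ is rational, such that $d_L\triangleq\E\|\Pi_\infty-\Pi_L\|_1\leq c_1/L$ for all $L\geq1$.
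\end{lem}

\emph{Proof:} Put $n_0=|\mathcal U|$. Let $\Phi_o(u,u')$ be the probability, given $U_1=u$, that the user's reports in the first period are $o$ and that $U_{T+1}=u'$. For a word $w$ of such blocks, let $\Phi_w$ be the corresponding product. For a column vector $y$, define
\[
N_j(y)=\sum_{|w|=j}|\pi\Phi_wy| .
\]
Since $\sum_o\pi\Phi_o=\pi$, this is nondecreasing in $j$.

The spaces $\mathrm{span}\{\pi\Phi_w:|w|\leq j\}$ grow strictly until they become constant. So the span of all $\pi\Phi_w$ has a basis of such vectors with $|w|\leq n_0$. Choose $\kappa\geq1$ such that the coordinates of any $v$ in this span have absolute sum at most $\kappa\|v\|_1$. For rational $P$, linear algebra provides such a $\kappa$. Every basis vector $v$ satisfies $|vy|\leq N_{n_0}(y)$, and $\sum_{|w|=j}\|\pi\Phi_w\|_1=1$. Therefore
\begin{equation}\label{norms}
N_j(y)\leq\kappa N_{n_0}(y)\qquad\text{for all }j .
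\end{equation}

Let $w$ be a value of the last $L$ blocks, and let $u$ be a state. Take $y=\Phi_w(\mathbf e_u-\Pi_L(u)\mathbf 1)$, where $\Pi_L$ is evaluated at $w$, $\mathbf e_u$ is a unit vector, and $\mathbf 1$ is the all-ones vector. Then $N_j(y)$ is the mean of $|\Pi_{L+j}(u)-\Pi_L(u)|$ restricted to the event that these blocks equal $w$. Sum (\ref{norms}) over $w$ and $u$, and let $j\to\infty$. This gives $d_L\leq\kappa\,\E\|\Pi_{L+n_0}-\Pi_L\|_1$.

Put $v_L=\E\|\Pi_\infty-\Pi_L\|_2^2$ and $\kappa'=\kappa^2n_0$. Martingale increments are orthogonal, so
\begin{equation}\label{rec}
v_L^2\leq d_L^2\leq\kappa'(v_L-v_{L+n_0}).
\end{equation}
Unless $v_{L+n_0}=0$, it follows that $1/v_{L+n_0}-1/v_L\geq1/\kappa'$. Hence $v_{jn_0}\leq\kappa'/j$. Among $L=jn_0,(j+1)n_0,\ldots,(2j-1)n_0$, one therefore has $v_L-v_{L+n_0}\leq\kappa'/j^2$. For this $L$, (\ref{rec}) gives $d_L\leq\kappa'/j$. Finally, for $L'\geq L$, Jensen's inequality gives $\E\|\Pi_{L'}-\Pi_L\|_1\leq d_L$, and so $d_{L'}\leq2d_L$. Thus $d_{L'}\leq2\kappa'/j$ whenever $L'\geq2jn_0$. Since also $d_{L'}\leq2$, we may take $c_1=8\kappa'n_0$.
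\done

\subsection{Achievability}
Fix a policy of memory $L$. Each user has one codebook with independent complex Gaussian symbols of variance $1-\epsilon$. It is silent for $L$ periods, and then multiplies each symbol by the square root of the power assigned to its current window. By the law of large numbers, the codebooks meet the power constraints with probability tending to $1$. Given the states, the channel is a memoryless Gaussian MAC, and the argument of Section~\ref{sec:discrete} applies. Letting $\epsilon\to0$ gives $C(\mu)\geq C_L(\mu)$.

\subsection{Converse}
We use natural logarithms in this subsection, which only changes $c$. Pad the code with zeros so that $T$ divides $N$, and put $\rho_{k,n}=\E[|X_{k,n}|^2\,|\,V_{k,1},\ldots,V_{k,n}]$. The inputs are independent given the states. So the steps of (\ref{fano}) and the Gaussian entropy bound give
\[
\sum_k\mu_kR_k\leq\frac1N\sum_{n=1}^N\E[r_\mu(U_n;\rho_{1,n},\ldots,\rho_{K,n})]+o(1).
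\]
Shift every period to the times $1,\ldots,T$, and average the shifted power functions. The result is a feasible policy of finite memory, and by concavity its value is at least the average above. Hence $C(\mu)=\lim_LC_L(\mu)$. It remains to bound $\Delta_L=C(\mu)-C_L(\mu)$.

\emph{Step 1: optimal powers are bounded.} Put $\bar g=\max_{k,u}g_k(u)$. Let $\rho$ be optimal for some finite memory. We set it to zero on windows of probability zero, and for users with $\mu_k=0$ or $g_k\equiv0$. Let $F_{k,t}$ be the derivative of $r_\mu$ with respect to $\rho_k$, evaluated at $(U_t;\rho_{1,t},\ldots,\rho_{K,t})$. The weights $m_j$ with $k\in S_j$ add up to $\mu_k$, so
\[
\frac{\mu_k\,g_k(U_t)}{1+\bar g\sum_l\rho_{l,t}}\leq F_{k,t}\leq\min\Big(\bar g,\frac{\mu_k}{\rho_{k,t}}\Big).
\]
For each remaining user, the Kuhn--Tucker conditions give a multiplier $\lambda_k$. The conditional mean of $F_{k,t}$ given that user's window is at most $\lambda_k$, with equality where $\rho_{k,t}>0$. Averaging over windows and phases, and applying Cauchy--Schwarz, we get
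\[
\lambda_k\geq\frac{\mu_k\,(\E g_k)^2}{\bar g\,(1+\bar g\sum_l\mathcal P_l)} .
\]
Where $\rho_{k,t}>0$, we also have $\lambda_k\leq\mu_k/\rho_{k,t}$. So all powers are at most
\[
\bar\rho=\max_{k:\,g_k\not\equiv0}\ \frac{\bar g\,(1+\bar g\sum_l\mathcal P_l)}{(\E g_k)^2},
\]
which depends on neither the memory nor $\mu$. (If all gains vanish, the theorem is trivial.)

\emph{Step 2: shortening a policy.} Let $\rho$ be optimal for memory $\ell$, and let $\sigma$ be optimal for a memory $L'>\ell+L$. Let $\sigma_{k,t}'$ be the conditional mean of $\sigma_{k,t}$ given user $k$'s window of memory $\ell+L$. Then $\sigma'$ is feasible and bounded by $\bar\rho$. With $c_1$ chosen to serve all users, we claim that
\begin{equation}\label{short}
\big|\E[F_{k,t}(\sigma_{k,t}-\sigma_{k,t}')]\big|\leq2\bar g\bar\rho\,c_1/L ,
\end{equation}
where $F_{k,t}$ is evaluated at $\rho$.

Drop the indices $k,t$, and put $\mathbf U=U_{1-\ell T}^t$. Split the user's reports before time $1-\ell T$ into the last $L$ periods, $\mathbf V$, and the older ones in its window, $\mathbf V_0$. Then $F$ is a function of $\mathbf U$, and $\sigma$ is a function of $(\mathbf V_0,\mathbf V,\mathbf U)$. Consider the modified law in which $\mathbf V_0$ and $\mathbf U$ keep their conditional laws given $\mathbf V$, but are conditionally independent. By the Markov property, its $\ell_1$ distance from the true law is $\E\|\Pi_{L'-\ell}-\Pi_L\|_1\leq d_L$. Put
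\[
\sigma''=\sum_{\mathbf v}\Pr(\mathbf V_0=\mathbf v\,|\,\mathbf V)\,\sigma(\mathbf v,\mathbf V,\mathbf U).
\]
For every function $H(\mathbf V,\mathbf U)$ with $|H|\leq1$, comparison of the two laws gives
\begin{equation}\label{compare}
|\E[H(\sigma-\sigma'')]|\leq\bar\rho\,d_L .
\end{equation}
Both $\sigma'$ and $\sigma''$ are functions of the window of memory $\ell+L$. Taking $H=\mathrm{sign}(\sigma'-\sigma'')$ therefore gives $\E|\sigma'-\sigma''|\leq\bar\rho\,d_L$. Combining this with (\ref{compare}) for $H=F/\bar g$ proves (\ref{short}).

\emph{Step 3: iteration.} Put $\Lambda=K\bar g\bar\rho$. By concavity, the derivative of $J$ at $\rho$ in the direction $\sigma-\rho$ is at least $C_{L'}-C_\ell$. By (\ref{short}), the derivative in the direction $\sigma'-\rho$ is at least $C_{L'}-C_\ell-2\Lambda c_1/L$. The second derivative along the segment from $\rho$ to $\sigma'$ is at least $-\Lambda^2$. For $0\leq\gamma\leq1$, the policy $\rho+\gamma(\sigma'-\rho)$ is feasible and has memory $\ell+L$. Letting $L'\to\infty$, we obtain
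\[
\Delta_{\ell+L}\leq(1-\gamma)\Delta_\ell+\gamma\,\frac{2\Lambda c_1}L+\frac{\gamma^2\Lambda^2}2 .
\]
This is the recursion of the Frank--Wolfe method \cite{FW}. Take $\ell=jL$ and $\gamma=2/(j+2)$ for $j=0,1,\ldots$. Induction, using $(j+1)(j+3)\leq(j+2)^2$, gives
\[
\Delta_{jL}\leq\frac{2\Lambda c_1}L+\frac{2\Lambda^2}{j+2},\qquad j\geq1 .
\]
With $j=L$ we get $\Delta_{L^2}\leq2\Lambda(c_1+\Lambda)/L$. Since $\Delta_L$ is nonincreasing, the theorem follows.
\done

\textit{Remark:} The modified law of Step 2, with $\ell=0$, also applies to one transmitter with finite alphabets. Under that law, $\mathbf V_0$ can be replaced by its best value for each $\mathbf V$. This gives $C-C_L\leq d_L\log|\mathcal Y|$, so two transmitters are needed in Theorem~\ref{thm:unc}. For several transmitters, it is the joint concavity of (\ref{J}) that allows each user's past to be shortened separately.

\subsection{Common Message}
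Suppose now that two transmitters send one common message over (\ref{awgn}). Write $h_{k,n}=h_k(U_n)$.

\begin{thm}\label{thm:common}
Let $\mathcal P_1=\mathcal P_2=1$ and $T=2$. Consider the channels in which $(h_{1,n},h_{2,n})$ is itself an irreducible aperiodic finite Markov chain, with rational values and transition probabilities, and transmitter $k$ is told $h_{k,n}$ exactly at every odd $n$. No algorithm distinguishes those whose common-message capacity is at most $2$ bits from those for which it is at least $2.3$ bits.
\end{thm}

\emph{Proof:} Given a Turing machine, construct (\ref{state}) as in the proof of Theorem~\ref{thm:unc}(b), but with $T=2$, $p=2$ and $\delta=0.001$. Thus $\theta=0.999$ if the machine halts, and $\theta=0.001$ otherwise. Let $\varepsilon_n$ be independent uniform signs. Let $\eta_k$ be an injective map from the values of $U_n^{(k)}$ to the rationals in $[0,0.001]$. Put
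\[
h_{1,n}=\varepsilon_n\big(1+\eta_1(U_n^{(1)})\big),\qquad
h_{2,n}=\varepsilon_n(-1)^{s_{n-1}}\big(1+\eta_2(U_n^{(2)})\big).
\]
This pair is in one-to-one correspondence with $(U_n,\varepsilon_n)$, so it is a chain of the required kind.

Suppose that the machine halts. Both transmitters use the same Gaussian codeword. At odd times, transmitter $k$ multiplies the symbol by the sign of $h_{k,n}$. At even times, it multiplies the symbol by $(-1)^{G_k}$, where $G_1,G_2$ are the guesses (\ref{guess}) for $s_{n-1}$. With enough memory, the guesses are correct with probability at least $0.99$. The resulting scalar gain is known to the receiver. Its modulus is at least $2$ at odd times and whenever the guesses are correct. Hence the rate $\frac{1+0.99}2\log5>2.3$ is achievable.

Suppose that the machine does not halt. For any code, put $P_n=\E|X_{1,n}|^2+\E|X_{2,n}|^2$, and let $Q_n=\E|h_{1,n}X_{1,n}+h_{2,n}X_{2,n}|^2$. For odd $n$, we have $Q_n\leq2(1.001)^2P_n\leq2.005P_n$. For even $n$, condition on the message, the signs $\varepsilon$, and the copy of the auxiliary chain that moves at even times. Lemma~\ref{lem:corr} applies to the other copy, whose current key is $s_{n-1}$. Together with Cauchy--Schwarz, it gives
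\[
\E|X_{1,n}+(-1)^{s_{n-1}}X_{2,n}|^2\leq(1+\theta)P_n .
\]
By Minkowski's inequality, $Q_n\leq(\sqrt{1.001}+0.001\sqrt2)^2P_n\leq1.005P_n$. Fano's inequality gives $NR\leq\sum_n\log(1+Q_n)+o(N)$. The mean of $P_n$ over odd times and its mean over even times add up to at most $4+o(1)$. With $a=2.005$ and $a'=1.005$, concavity and the arithmetic--geometric mean inequality give
\[
R\leq\log\left(\frac{\sqrt{aa'}}2\Big(4+\frac1a+\frac1{a'}\Big)\right)<\log3.9<2 .
\]
An algorithm that distinguishes the two cases would therefore solve the halting problem.
\done

\section{Performance Evaluation}\label{sec:eval}
We now draw consequences of Theorems~\ref{thm:main} and~\ref{thm:unc} for channels with finite alphabets.

\subsubsection*{Feedback period}
Suppose that two consecutive reporting times, counting all users, are $d$ symbols apart. If $P^d$ has a strictly positive row, these two times provide an open record. This includes schedules in which the users are told the complete state in turn. By Wielandt's bound \cite{wielandt}, $P^d$ is positive whenever $d\geq(|\mathcal U|-1)^2+1$. So sufficiently sparse feedback always gives exponential convergence.

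If $P^d(u,u')\geq\epsilon\pi(u')$ for all $u,u'$, the bound takes the simpler form
\[
C(\mu)-C_L(\mu)\leq(1-\epsilon)^L\log|\mathcal Y| .
\]
To see this, repeat the proof of (\ref{expo}) with one trial in each period. Let $\sigma_j$ and $\tau_j$ be the two reporting times, and take $E_j=\{\Xi_j\leq\epsilon\pi(U_{\tau_j})/P^d(U_{\sigma_j},U_{\tau_j})\}$. The case $T=d=1$ is the setting discussed in \cite{CY}.

For reports at phase $1$ only, one positive row of $P^T$ thus ensures computability, whereas equal rows of $P^{2T}$ do not. If a channel in $\mathcal M_T$ is operated with period $2T$, the earlier reports are independent of the states of the current period, and $C=C_0$. Doubling the feedback frequency can therefore turn a single-letter capacity into an uncomputable number.

\subsubsection*{Lost reports}
Suppose that each report is erased independently with a rational probability $\eta\in(0,1)$, and that the receiver knows which reports were erased. Include the erasures in the state. A long enough run of erasures is then an open record. So for rational parameters the sum capacity $C_\Sigma^\eta$ is computable, uniformly in $\eta$.

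Conditioning on the erasures shows that $C_\Sigma^\eta\leq C_\Sigma$. The windows of memory $L$ contain at most $K(L+1)T$ reports in total, so
\[
C_\Sigma^\eta\geq C_L(1,1)-\eta K(L+1)T\log|\mathcal Y| .
\]
Hence $C_\Sigma^\eta\to C_\Sigma$ as $\eta\to0$. When $C_\Sigma$ is uncomputable, this convergence has no computable rate.

\subsubsection*{Encoder memory}
Fix any fraction $\gamma\in(0,1)$. No algorithm assigns to every channel in $\mathcal M_T$ a memory $L$ with $C_L(1,1)\geq\gamma C_\Sigma$. Indeed, choose $\epsilon$ in Theorem~\ref{thm:unc}(b) so that $\gamma(1-\epsilon)/T>2\epsilon$. Computing $C_L(1,1)$ to within $\epsilon/2$ would then distinguish the two cases of that theorem. Thus the memory needed for even one percent of the capacity is not bounded by any computable function of the channel description.

\section{Conclusion}\label{sec:con}
For finite-alphabet Markov multiple-access channels with receiver CSI and periodic reports, finite memory approaches the capacity exponentially fast whenever there is an open record. Without one, the sum capacity can be any nonnegative lower semicomputable number, although the state is forgotten after two periods. For finite-state Gaussian fading with rational parameters, the capacity region with independent messages is computable, while the common-message capacity is not. We have not determined whether the exponent $1/2$ in Theorem~\ref{thm:gauss} is optimal. Computability also remains open for finite alphabets when the users are told the complete state at different phases and there is no open record.

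\end{document}
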